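# WHEN PSEUDO LABELS PASS FOR TRUE LABELS: INTERMEDIATE DISTRIBUTIONS AND SELECTIVE CLASSIFICATION UNDER DETERMINISTIC LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to alleviate label shift is to enlarge an under-represented source class with pseudo-labeled target points. We ask when $n$ labeled and $k\le n$ pseudo-labeled points, once shuffled, are close in total variation to $n+k$ genuine examples. We assume deterministic labels, known target feature and label marginals, and procedures that keep the source sample. The concept class and the feature distribution are arbitrary. It is sufficient to have a selective classifier with false discovery rate of order $1/k$ and odds of missing a class member of order $n/k^2$. Our main result is a converse. Every successful procedure, however it coordinates its choices among $m$ unlabeled points, can be matched by such a classifier, with a factor $\mathrm{polylog}(nm)$ more labels and a controlled increase in total variation error. The proof rests on a rigidity inequality for undetectable insertions into a random sample. For $n\ge Cd^2$ and $m$ polynomial in $n$, boxes in $\mathbb R^d$ admit order $n/\sqrt d$ such pseudo labels, whereas halfspaces of almost the same VC dimension can admit only $\tilde O(n/d)$.

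## 1 INTRODUCTION

Standard generalization bounds concern training and test samples from one distribution. Under label shift the class proportions change between the source and the target, while the distribution of the features within each class stays fixed. BBSE (Lipton et al., 2018) and RLLS (Azizzadenesheli et al., 2019) correct for this by importance weighting. Their bounds deteriorate when a class is common in the target and scarce in the source.

The ALS paper (Anonymous) proposes to reduce the shift itself. Pooling the source with labeled target points gives an *intermediate distribution*, which has the same class conditionals and milder weights. Its Proposition 2 derives a tighter bound for that pooled sample. Since target labels are unavailable, ALS substitutes confident pseudo labels.

This raises two questions. How many pseudo labels can stand in for true ones? And is selecting confident points the right way to obtain them?

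The first question is a form of *sample amplification* (Axelrod et al., 2020). It is known that learning a distribution in $\chi^2$ divergence permits amplification. Matching lower bounds are known for product models and several particular families, but amplification and learning are in general not comparable (Axelrod et al., 2024). Deterministic labels pose a particular difficulty, because a single wrong label exposes the whole sample.

In this paper we answer both questions for deterministic labels and known target marginals, up to a polylogarithmic factor in the number of labeled examples. Wrong labels and omitted points have very different prices. Precision must be $1-O(1/k)$, while recall need only be $1-\tilde O(n/k^2)$. Confidence thresholds exploit this asymmetry.

**Contribution.** In this setting we prove: (1) Every valid pseudo-labeling procedure implies a selective classifier with these two rates (Theorem 1). (2) For every $1\le k\le n$, pointwise selection matches all other procedures up to the losses above (Theorem 2). (3) A model-free rigidity inequality limits how much undetectable insertions can exploit the particular sample they join (Proposition 2). (4) Classes of almost equal VC dimension can have polynomially different pseudo-label budgets (Proposition 3).

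## 2 PROBLEM SETTING

**Label Shift with Deterministic Labels.** Let $\mu$ be the target feature distribution on a standard Borel space $\mathcal X$. An unknown parameter $\theta$, from an arbitrary set, determines the labels. Fix the class to be enlarged and let $C_\theta\subseteq\mathcal X$ be its region. Under label shift, its conditional distribution in both domains is
$$G_\theta=\mu(\,\cdot\mid C_\theta).$$
We assume that $\mu$ and $q=\mu(C_\theta)>0$ do not depend on $\theta$. This grants the weight estimation step to every procedure.

There are three independent sources of data:

- the labeled sample $S\sim G_\theta^n$ of this class;
- the source samples $O$ of the other classes, which may be empty;
- a list $U$ of $m$ candidate points whose law does not depend on $\theta$, normally an unlabeled sample from $\mu$.

Throughout, $1\le k\le n$ and $N=n+k$. We fix an integer
$$L\ge L_0+\log_2(2nm),$$
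where $L_0$ is a sufficiently large absolute constant. The letter $C$ without a subscript denotes an absolute constant.

**Self-Trained Intermediate Distribution.** A *self-trainer* is any randomized procedure that sees $(O,S,U)$ and chooses $k$ entries $A$ of $U$. Its output $Z$ is a uniformly shuffled union of $S$ and $A$.

**Definition 1** *(Validity). A self-trainer is $\varepsilon$-valid for $(n,k)$ if, for every $\theta$,*
$$d_{TV}\big(\mathrm{Law}(O,Z),\ \mathrm{Law}(O)\otimes G_\theta^{N}\big)\le\varepsilon .$$

Any high-probability guarantee for a truly labeled intermediate sample then holds for the self-trained one, with failure probability larger by at most $\varepsilon$. This applies to every downstream algorithm and loss.

**Selective Classification.** A *selector* is a function $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of accepting $x$ into the class. Define
$$\mathrm{fp}(f)=\frac1q\int_{\mathcal X\setminus C_\theta}f\,d\mu,\qquad \mathrm{miss}(f)=\int(1-f)\,dG_\theta,\qquad \mathrm{fdr}(f)=\frac{\mathrm{fp}(f)}{\mathrm{fp}(f)+1-\mathrm{miss}(f)}.$$
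Thus precision is $1-\mathrm{fdr}$ and recall is $1-\mathrm{miss}$. A selector may be learned by a randomized rule.

## 3 PROPOSED APPROACH

We first analyze pointwise selection and then state the converse. After that we describe its main tool and treat the sample in which all classes are pooled. Proofs are in the appendix.

### 3.1 POINTWISE SELECTION OF PSEUDO LABELS

*Pointwise selection* learns a selector $f$ from $O$ and $\lfloor n/2\rfloor$ points of $S$. It then reads fresh points from $\mu$ and accepts each independently with probability $f(x)$, until it has $k$ of them.

**Proposition 1** *Pointwise selection is $\varepsilon$-valid with*
$$\varepsilon=\sup_\theta\ \mathbb E\min\left\{1,\ k\,\mathrm{fdr}(f)+k\sqrt{\frac{2\,\mathrm{miss}(f)}{n\,(1-\mathrm{miss}(f))}}\right\}.\tag{1}$$
*Given $f$, it reads at most $k/(q(1-\mathrm{miss}(f)))$ unlabeled points on average.*

If $\mathrm{miss}(f)=1$, the minimum is read as 1. A selector that accepts nothing is replaced by an arbitrary one. Proposition 1 is a short consequence of the shuffling argument of Axelrod et al. (2024).

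### 3.2 NECESSITY OF SELECTIVE CLASSIFICATION

**Theorem 1** *In the setting of Section 2, suppose that some self-trainer is $\varepsilon$-valid for $(n,k)$, with $0<\varepsilon\le1/2$. Then a selector $f$ can be learned from $O$ and $L^{65}n$ labeled points of the class such that, for every $\theta$,*
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{fp}(f)]\le\frac{350\,\varepsilon}{k},\qquad \mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{miss}(f)]\le\frac{700\,L^2n}{k^2}.\tag{2}$$
*The event $\mathcal G$ depends only on $(\theta,O)$ and has probability at least $1-2\varepsilon$. If $O$ is empty, $\mathcal G$ always holds.*

Under each finitely supported prior, the proof constructs the selector by thresholding posterior confidence. A minimax argument then gives one rule for all $\theta$.

The recall bound is informative when $k$ is large compared with $L\sqrt n$. For smaller $k$, a selector of low recall can suffice. The next theorem covers both ranges.

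**Theorem 2** *Under the assumptions of Theorem 1, there is a rule for learning a selector with which pointwise selection is $C(\sqrt\varepsilon+1/L)$-valid for $(2L^{65}n,\,k)$.*

The number of pseudo labels is unchanged, although pointwise selection may read more than $m$ unlabeled points. We have not optimized the exponent 65.

### 3.3 RIGIDITY OF UNDETECTABLE INSERTIONS

A self-trainer need not resemble a classifier. It may draw its points from a small region that its own sample happens to certify, such as the near neighbors of labeled points. Combining independent runs could then take polynomially many runs to cover the class. We show that heavy use of such regions is detectable.

Call the following an *insertion*. We have $S\sim G^n$ for some distribution $G$, and a list $U$ of $m$ points independent of $S$. The list $A$ consists of any $k$ entries of $U$, and $Z$ is a rearrangement of $(S,A)$. On the same probability space there is a sample $Z^*\sim G^N$, and $\mathcal E=\{Z=Z^*\}$. Nothing else is assumed about the joint law. Points are counted by position, so repetitions are allowed.

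Put $M=L^{62}N$. Let $g(x,D)\in[0,1]$ be measurable and symmetric in $D\in\mathcal X^M$. With $D\sim G^M$ and $S_0\sim G^{M-N+1}$, define
$$\bar g(x)=\mathbb E\,g(x,D),\qquad \rho=\int\mathrm{Var}\,g(x,D)\,dG(x),\qquad \tilde g(x,z)=\mathbb E\,g(x,z\cup S_0)\quad(z\in\mathcal X^{N-1}).$$

**Proposition 2** *For every insertion and every such $g$, the probability that $\mathcal E$ holds and*
$$\#\big\{a\in A:\ |\tilde g(a,Z\setminus a)-\bar g(a)|>1/L\big\}>\frac{\sqrt{N\rho}+k\rho}{L}$$
*is at most $2/L^2$.*

We apply this with $g$ indicating that $x$ is still uncertain after seeing $D$. A valid self-trainer must place its share of points in every sufficiently large uncertain region. By Proposition 2, most of these stay uncertain even given the rest of $Z$. Their total uncertainty is bounded by the probability of making any labeling error.

### 3.4 POOLING ALL CLASSES

The sample in ALS enlarges all $K$ classes at once. Suppose that the source and target label marginals $(p_y)$ and $(q_y)$ are known and positive. Put $w_-=\min_yq_y/p_y$ and $n'=\lceil2n/w_-\rceil$.

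**Corollary 1** *Suppose that a procedure receives $n$ i.i.d. source pairs and assigns labels to $k$ of $m$ unlabeled target points. Suppose that, for every $\theta$, the shuffled union is within total variation $\varepsilon$ of a shuffled union of $n$ source and $k$ target pairs, and that $\varepsilon'=\varepsilon+e^{-n/4}\le1/2$. Define $L$ using $(n',mK)$.*

*Then a selector on pairs $(x,y)$ can be learned from $L^{65}n'$ target-distributed labeled pairs. At a random target point, it accepts at most $350\varepsilon'/k$ wrong labels on average and rejects the true label with probability at most $700L^2n'/k^2$.*

Target-distributed pairs can be obtained from source pairs by rejection sampling. This corollary depends on the size of the shift, whereas Theorems 1 and 2 do not.

## 4 EXAMPLES

Enlarging one class divides its importance weight by at most $1+k/n$. The following bounds show how large this factor can be.

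**Proposition 3** *Let $O$ be empty, $n\ge2$ and $1\le d\le n$.*

1. *If the sets $C_\theta$ have VC dimension $d$, with the usual measurability conditions, pointwise selection can be made $Ckd\log n/n$-valid.*
2. *If they are axis-parallel boxes in $\mathbb R^d$, it can be made $(8d+4k\sqrt d)/n$-valid.*
3. *For every $n$ and $m$, there are a distribution $\mu$ and a family of halfspaces of equal mass in $\mathbb R^{2d}$ for which every $1/2$-valid self-trainer has $k\le C(L^{65}n/d+L\sqrt n)$.*

These boxes and halfspaces have VC dimension at most $2d$ and $2d+1$, so the usual learning bounds treat them alike. For boxes, giving up a little recall removes all false positives. For halfspaces it need not.

## 5 RELATED WORK

**Label shift** is usually handled by estimating weights and then reweighting (Lipton et al., 2018; Azizzadenesheli et al., 2019). Maity et al. (2022) give nonparametric minimax rates for the excess risk. We take the self-trained intermediate distribution from the ALS paper, whose selection step follows Zou et al. (2018).

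**Sample amplification** is related to the classical study of the information in additional observations (Le Cam, 1974; Mammen, 1986). Axelrod et al. (2020) settle discrete and Gaussian families, and study procedures that retain their input in the Gaussian case. The closest work is Axelrod et al. (2024). They prove that $\chi^2$ learning suffices and obtain, among other rates, $n/\sqrt d$ for uniform distributions on boxes. Bansal et al. (2026) give lower bounds for amplifying labeled examples using teaching sequences, with an application to parities. Our converse applies to every concept class, for procedures that retain the source and select from a candidate list.

**Selective classification** goes back to Chow (1970). Rivest and Sloan (1988) and El-Yaniv and Wiener (2010) study its error-free form. Theorem 1 identifies the trade-off between errors and abstentions that self-training requires.

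**Concentration of polynomials** supplies our tools. We use the decomposition of Hoeffding (1948) and the inequality of Bonami (1970). The induction over partial averages is in the spirit of Kim and Vu (2000). The idea that a small configuration must explain a large change in conditional probability appears in Friedgut (1999) and Bourgain's appendix to it. Here we must compare two nested samples under an adversarial coupling.

## 6 CONCLUSIONS

With deterministic labels and known target marginals, valid self-training and selective classification are equivalent, up to the losses in Theorem 2. The converse is statistical and does not provide an efficient learner. It does not cover noisy labels, weighted pseudo labels or procedures that delete source points. Validity is also stronger than improving one particular risk, so an invalid self-trained sample may still be useful. Whether the polylogarithmic loss can be reduced to a single logarithm remains open.

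## A APPENDIX

We use $N,m\le2^L$ and the largeness of $L$ without further comment. Write
$$\phi(u)=\sqrt u+ku/N.$$
Then $\phi(tu)\le t\phi(u)$ for $t\ge1$, and $\phi(tu)\le\sqrt t\,\phi(u)$ for $t\le1$.

### A.1 PROOF OF PROPOSITION 1

**Proof:** Condition on $O$, the training half and $f$. Write $b=\mathrm{miss}(f)<1$. An accepted point lies outside $C_\theta$ with probability $\mathrm{fdr}(f)$. Otherwise its law is $G'=fG_\theta/(1-b)$. Replacing all accepted points by draws from $G'$ costs at most $k\,\mathrm{fdr}(f)$ in total variation. Since $f^2\le f$,
$$\chi:=\chi^2(G'\|G_\theta)\le b/(1-b).$$

Shuffle these draws with the unused labeled points, giving $N'\ge n/2$ points. Their likelihood ratio against $G_\theta^{N'}$ is $\mathbb E_I\prod_{i\in I}(dG'/dG_\theta)(z_i)$, where $I$ is a uniform $k$-subset. With an independent copy $I'$, its second moment is
$$\mathbb E(1+\chi)^{|I\cap I'|}\le\sum_j\binom kj\Big(\frac{k\chi}{N'}\Big)^j\le e^{k^2\chi/N'}.$$
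For $x=k^2\chi/N'$, the total variation distance is at most $\min\{1,\frac12\sqrt{e^x-1}\}\le\sqrt x$. Adding the training half, shuffling and averaging gives (1). Each unlabeled point is accepted with probability at least $q(1-b)$. ∎

### A.2 A LEMMA ON NONNEGATIVE POLYNOMIALS

**Lemma 1** *Consider an insertion. Let $1\le j\le L+1$, let $\psi:\mathcal X^j\to[0,\infty)$ be bounded and measurable, and put $\lambda=N^j\int\psi\,dG^j$. Let $Y$ count the $a\in A$ for which*
$$\sum\psi(z_1,\dots,z_{j-1},a)\ge1,$$
*where the sum runs over ordered tuples of distinct entries of $Z\setminus a$. Then*
$$\mathbb P\big(\mathcal E,\ Y>L^{12j}\phi(\lambda)\big)\le L^{-4}.$$

**Proof:** If $\lambda=0$, then $Y=0$ almost surely on $\mathcal E$. So assume $\lambda>0$, and put
$$\xi=j^{-j},\qquad\bar\lambda=2^{j+3}L^4\lambda/\xi.$$

[1] *Coloring.* Give the $N$ positions independent uniform colors in $\{1,\dots,j\}$, independently of everything else. The entries of $S$ and $A$ inherit the colors of their positions in $Z$. These inherited colors are again i.i.d. and independent of $(S,U)$. Let $Z_i,S_i,A_i$ be the color classes of $Z^*,S,A$. On $\mathcal E$ we have $Z_i=S_i\cup A_i$.

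For a set $I$ of colors, let $\psi_I$ be $N^{j-|I|}$ times the integral of $\psi$ over the coordinates outside $I$. Let $W_I$ be the sum of $\psi_I$ over $\prod_{i\in I}Z_i$, so that $W_\emptyset=\lambda$. Let $\deg_I(a)$ be the part of this sum coming from tuples that contain $a$. Since $\mathbb EW_I\le\lambda$, Markov's inequality shows that
$$W_I\le\bar\lambda\quad\text{for all }I\tag{3}$$
fails with probability at most $\xi L^{-4}/8$.

[2] *Concentration events.* Fix $i\in I$, let $I'=I\setminus\{i\}$, and fix a power of two $1\le u<N$. For lists $T=(T_{i'})_{i'\in I'}$ define
$$c(x;T)=\min\Big\{1,\ \frac u{\bar\lambda}\sum_{z\in\prod_{i'\in I'}T_{i'}}\psi_I(z,x)\Big\},$$
with $x$ in coordinate $i$. Let $c_*$ be this function for the lists $Z_{i'}$. For a set $B$ of entries of $U$ carrying colors in $I'$, let $c_B$ be this function for the lists $S_{i'}\cup B_{i'}$. Write $Gc=\int c\,dG$.

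Given the colors and the other color classes, $Z_i$ is i.i.d. from $G$. The same is true of $S_i$, even given $U$. Bernstein's inequality and the Chernoff lower-tail bound give
$$\sum_{Z_i}c_*\le|Z_i|\,Gc_*+L\sqrt{2N\,Gc_*}+L^2,\qquad \sum_{S_i}c_\emptyset\ge|S_i|\,Gc_\emptyset-L\sqrt{2N\,Gc_\emptyset},\tag{4}$$
each with failure probability at most $e^{-L^2}$.

For $B'\subseteq B$, the function $\Delta=c_B-c_{B'}$ takes values in $[0,1]$. With failure probability at most $e^{-|B|L^2}$,
$$\sum_{S_i}\Delta\ge|S_i|\,G\Delta-L\sqrt{2|B|\,N\,G\Delta}.\tag{5}$$
This is trivial for $B=\emptyset$. There are at most $(2jm)^t$ colored pairs $(B',B)$ with $|B|=t$. Hence (4) and (5) hold for all $I,i,u,B',B$, except with probability at most
$$2^jjL(2+4jm)e^{-L^2}\le\xi L^{-4}/8.$$

[3] *Induction.* Work on $\mathcal E$ and on (3)–(5). We claim that, for all nonempty $I$ and all powers of two $u\ge1$,
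$$t_I(u):=\#\{a\in A:\deg_I(a)>\bar\lambda/u\}\le L^{4|I|}\phi(u).\tag{6}$$
This is trivial for $u\ge N$, and (3) gives $t_I(1)=0$.

We use induction on $|I|$. Fix $u<N$ and $i\in I$, and put $\Lambda=L^{4|I'|}$. The number of points of color $i$ counted in (6) is at most
$$\sum_{A_i}c_*=\sum_{Z_i}c_*-\sum_{S_i}c_*.\tag{7}$$
By (3), $N\,Gc_\emptyset\le N\,Gc_*\le uW_{I'}/\bar\lambda\le u$.

To bound the last sum in (7) from below, we pass from $c_\emptyset$ to $c_*$ in stages. If $I'=\emptyset$, the two functions coincide and no stages are needed. Otherwise let
$$B_v=\{a\in A:\deg_{I'}(a)>\bar\lambda/v\},\qquad v=1,2,4,\dots,v_*,$$
where $v_*$ is the least power of two that is at least $N$. Then $B_1=\emptyset$, and $|B_v|\le\Lambda\phi(v)$ by induction.

Put $\Delta_v=c_{B_v}-c_{B_{v/2}}$. Each tuple added at this stage contains a point of $B_v\setminus B_{v/2}$, and such a point has $\deg_{I'}\le2\bar\lambda/v$. Therefore
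$$N\,G\Delta_v\le(2u/v)|B_v|.$$
We bound the deficit $|S_i|\,G\Delta_v-\sum_{S_i}\Delta_v$ in two ways.

- If $v\le u$, then (5) bounds it by $2L|B_v|\sqrt{u/v}\le2L\Lambda\phi(u)$.
- If $v>u$, it is at most $N\,G\Delta_v\le(2u/v)\Lambda\phi(v)\le2\Lambda\phi(u)$.

There are at most $L$ stages. The remaining increment $c_*-c_{B_{v_*}}$ comes from at most $k$ points of degree at most $\bar\lambda/v_*$. Its deficit is thus at most $ku/v_*\le\phi(u)$.

Using (4) and $|A_i|\,Gc_*\le ku/N$, we find that (7) is at most
$$2\phi(u)+2L\sqrt{2u}+L^2+2L^2\Lambda\phi(u)\le4L^2\Lambda\phi(u).$$
Summing over the at most $L+1$ colors proves (6).

[4] *Removing the colors.* Fix everything except the colors, on $\mathcal E$. A variable in $[0,1]$ with mean $p>0$ exceeds $p/2$ with probability at least $p/2$.

Each ordered $j$-tuple receives the colors $(1,\dots,j)$ with probability $\xi$. Hence each point counted by $Y$ has $\deg_{\{1,\dots,j\}}>\xi/2$ with probability at least $\xi/2$. Consequently, with probability at least $\xi/4$, at least $\xi Y/4$ points have this degree.

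Apply (6) with the least power of two $u\ge\max\{1,2\bar\lambda/\xi\}$. Either $u=1$ and there are no such points, or $u\le4\bar\lambda/\xi$. Thus, whenever
$$Y>(4/\xi)L^{4j}\phi(4\bar\lambda/\xi),\tag{8}$$
one of (3)–(5) fails with conditional probability at least $\xi/4$. Their total failure probability is at most $\xi L^{-4}/4$. So $\mathcal E$ and (8) occur together with probability at most $L^{-4}$.

Finally, since $\xi^{-1}\le(2L)^j$, the right side of (8) is at most
$$2^{j+7}\xi^{-3}L^{4j+4}\phi(\lambda)\le L^{12j}\phi(\lambda).\qquad∎$$

### A.3 PROOF OF PROPOSITION 2

**Proof:** [1] *Reduction to low degree.* The Hoeffding decomposition is the orthogonal expansion
$$g(x,D)=\bar g(x)+\sum_{\emptyset\ne T\subseteq\{1,\dots,M\}}h_{|T|}(x;D_T),$$
where each $h_j(x;\cdot)$ is symmetric and has mean zero in every argument. Averaging over $S_0$ gives
$$\tilde g(x,z)-\bar g(x)=\sum_{j=1}^{N-1}F_j,\qquad F_j=\sum_{|T|=j}h_j(x;z_T).$$
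For $z\sim G^{N-1}$, orthogonality yields
$$\mathbb EF_j^2\le\frac{\binom{N-1}j}{\binom Mj}\mathrm{Var}\,g(x,D)\le L^{-62j}\,\mathrm{Var}\,g(x,D).\tag{9}$$
By Chebyshev's inequality, $|\sum_{j>L}F_j|\le1/(2L)$ except with probability at most $4L^2L^{-62L}$.

[2] *Reduction to nonnegative polynomials.* Fix $x$ and $j\le\min\{L,N-1\}$. Let $z'$ be an independent copy of $z$, and let $\mathbb E'$ average over it. Define
$$b_T=\sum_{I\subseteq T}(-1)^{j-|I|}h_j(x;z_I,z'_{T\setminus I}),\qquad \hat F=\sum_{|T|=j}b_T,\qquad \hat V=\sum_{|T|=j}\sum_{I\subseteq T}h_j(x;z_I,z'_{T\setminus I})^2.$$
Then $\mathbb E'\hat F=F_j$ and $\sum_Tb_T^2\le2^j\hat V$.

Swapping $z_t$ with $z_t'$ preserves $\hat V$ and changes the sign of $b_T$ for $t\in T$. For independent uniform signs $\sigma_t$, Bonami's inequality states that
$$\Big\|\sum_{|T|=j}b_T\prod_{t\in T}\sigma_t\Big\|_{2p}^2\le(2p-1)^j\sum_Tb_T^2.$$
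Taking $p=2L$ and reading $0/0$ as $0$, we get $\|\hat F^2/\hat V\|_{2L}\le(8L)^j$.

By Cauchy–Schwarz, $F_j^2\le\mathbb E'[\hat F^2/\hat V]\,\mathbb E'\hat V$. Jensen's and Markov's inequalities now show that, except with probability at most $e^{-2L}$,
$$F_j^2\le e(8L)^j\,\mathbb E'\hat V=e(8L)^j\sum_{i=0}^jV_{j,i},\tag{10}$$
where
$$V_{j,i}=\binom{N-1-i}{j-i}\sum_{|I|=i}\int h_j(x;z_I,y)^2\,dG^{j-i}(y),\qquad\mathbb EV_{j,i}=\binom ji\mathbb EF_j^2.$$

[3] *Counting.* Take $x$ to be each entry of $Z^*$ in turn, with $z$ the remaining entries. By a union bound, the conclusions of [1] and [2] hold at all entries, except with probability at most $L^{-2}$.

At an entry with $|\tilde g-\bar g|>1/L$, some $j\le L$ then has $|F_j|>1/(2L^2)$. By (10), some $i\le j$ has $V_{j,i}\ge L^{-8j}$.

The quantity $L^{8j}V_{j,i}$ is the sum in Lemma 1 for the following kernel of order $i+1$:
$$\psi(z_1,\dots,z_i,x)=\frac{L^{8j}}{i!}\binom{N-1-i}{j-i}\int h_j(x;z_1,\dots,z_i,y)^2\,dG^{j-i}(y).$$
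Since $N/(N-t)\le t+1$ for $t\le N-1$, (9) gives
$$\lambda\le(i+1)!\,2^jL^{8j}L^{-62j}N\rho\le L^{-52j}N\rho.$$
As $i+1\le2j$, Lemma 1 bounds the number of inserted points with $V_{j,i}\ge L^{-8j}$ by
$$L^{24j}\phi(\lambda)\le L^{-2j}\phi(N\rho).$$
There are at most $L^2$ pairs $(j,i)$, each with failure probability at most $L^{-4}$. Finally, $\sum_{j\ge1}(j+1)L^{-2j}\le1/L$. ∎

### A.4 BAYESIAN PRELIMINARIES

We use the minimax theorem in the following form (Le Cam, 1955; Strasser, 1985). Consider a dominated experiment, a compact metric action space, and bounded losses that are continuous in the action. Then some randomized rule has maximum risk equal to the supremum of the Bayes risks over finitely supported priors. Each loss may be multiplied by an indicator depending on $\theta$ and the data, since the risks remain affine and continuous on the weakly compact set of rules.

Our experiments are dominated by powers of $\mu$. Selectors form a compact metrizable set in the weak-* topology of $L^\infty(\mu)$, on which fp and miss are continuous. It therefore suffices to treat finitely supported priors.

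Let $\varepsilon(\theta,O)$ be the total variation distance between the conditional law of $Z$ and $G_\theta^N$. Its mean is at most $\varepsilon$ for each $\theta$. Conditionally on $(\theta,O)$, couple $Z$ maximally with $Z^*\sim G_\theta^N$. This gives an insertion with
$$\mathbb P(\mathcal E^c\mid\theta,O)=\varepsilon(\theta,O).$$
All additional labeled samples, including $S_0$, are independent of this construction given $\theta$.

Let $\mathcal G$ be any event determined by $(\theta,O)$. Let $\pi'$ be the posterior given $\mathcal G$, $O$ and possibly some additional samples other than $S_0$. All regions have mass $q$, so after a further sample $D$ the posterior odds against $x$ are
$$o(x\mid D)=\frac{\pi'(D\subseteq C_\theta,\ x\notin C_\theta)}{\pi'(D\subseteq C_\theta,\ x\in C_\theta)}.\tag{11}$$
We use this formula for arbitrary lists $D$, with value $\infty$ when the denominator vanishes. For $a\in A$, let $D^a=S_0\cup(Z\setminus a)$, which has $M$ entries.

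**Lemma 2** $\displaystyle\ \mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal E}\sum_{a\in A}o(a\mid D^a)\Big]\le\varepsilon.$

**Proof:** Let $\Pi$ be $\pi'$ conditioned on $S\cup S_0\subseteq C_\theta$. It remains the posterior after $U$ and $A$ are revealed, because they carry no further information about $\theta$. Put $b=\Pi(A\not\subseteq C_\theta)$. If $b<1$, then
$$o(a\mid D^a)=\frac{\Pi(a\text{ is the only entry of }A\text{ outside }C_\theta)}{1-b}.$$
These events are disjoint, so the odds sum to at most $b/(1-b)$.

The event $\mathcal E$ implies $A\subseteq C_\theta$, which has posterior probability $1-b$. The expectation in the lemma is therefore at most
$$\mathbb E[\mathbf 1_{\mathcal G}\,b]\le\mathbb P(A\not\subseteq C_\theta)\le\varepsilon.\qquad∎$$

### A.5 PROOF OF THEOREM 1

**Proof:** Let $\mathcal G=\{\varepsilon(\theta,O)\le1/2\}$. Markov's inequality gives its stated probability, and it always holds if $O$ is empty. Put
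$$\rho_*=L^2N/k^2\ge2^{-L},\qquad\kappa=\varepsilon/(k\rho_*).$$
Fix a finitely supported prior. Given $\theta$, draw independent batches $D_1,D_2,\ldots\sim G_\theta^M$ and an independent point $X\sim G_\theta$. Let $o_t(x)$ be the posterior odds against $x$ given $\mathcal G,O,D_1,\dots,D_t$. Define
$$s_t=\mathbf 1_{\mathcal G}\min\{o_t(X),\kappa\}.$$

Consider the selector $f_t=\mathbf 1\{o_t\le\kappa\}$ and the loss $\mathrm{fp}+\kappa\,\mathrm{miss}$. If $r(x)$ is the posterior probability of $x\in C_\theta$, the posterior loss is $q^{-1}\int r\min\{o_t,\kappa\}\,d\mu$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\mathrm{fp}(f_t)+\kappa\,\mathrm{miss}(f_t))\big]=\mathbb Es_t.\tag{12}$$
We show that this is at most $350\varepsilon/k$ after $28L^2$ batches.

[1] *Few points stay uncertain.* Condition on $(\theta,O,D_1,\dots,D_t)$ in $\mathcal G$, and let $\pi'$ be the current posterior. Put $s(x)=\min\{o_t(x),\kappa\}$ and
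$$R=\big\{x\in C_\theta:\ \mathbb P_{D\sim G_\theta^M}\big(o(x\mid D)>s(x)/2\big)\ge1/2\big\}.$$
We claim that
$$\mathbb E[s_t\mathbf 1\{X\in R\}]\le175\,\varepsilon/k.\tag{13}$$

For $0\le i<L$, let
$$R_i=\{x\in R:2^{-i-1}\kappa<s(x)\le2^{-i}\kappa\},\qquad\rho_i=G_\theta(R_i).$$
Points with $s\le2^{-L}\kappa$ contribute at most $\varepsilon/k$ to (13). Levels with $\rho_i<\rho_*$ contribute at most $2\kappa\rho_*=2\varepsilon/k$. Call the remaining levels *large*.

Fix a large level. By Chebyshev's inequality, the counts of $S$ and $Z^*$ in $R_i$ are both within $k\rho_i/4$ of their means, except with probability at most $32/L^2$. On $\mathcal E$, at least $k\rho_i/2$ inserted points then lie in $R_i$.

Apply Proposition 2 to
$$g(x,D)=\mathbf 1\{x\in R_i,\ o(x\mid D)>s(x)/2\},$$
for which $\rho\le\rho_i$. Except with probability $2/L^2$, the number of exceptional inserted points is at most $(\sqrt{N\rho_i}+k\rho_i)/L\le k\rho_i/4$. Thus at least $k\rho_i/4$ inserted points of $R_i$ have $\tilde g\ge3/8$. It follows that
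$$\sum_{a\in A\cap R_i}\mathbb E_{S_0}\,o(a\mid D^a)\ge\frac{k\rho_i}4\cdot\frac38\cdot\frac{2^{-i}\kappa}4\ge\frac k{43}\int_{R_i}s\,dG_\theta.$$

With conditional probability at least $1/2-34/L\ge1/4$, the event $\mathcal E$ holds and this inequality holds at every large level. By Lemma 2, the large levels contribute at most $172\varepsilon/k$ in expectation. This proves (13).

[2] *The other points are learned.* Condition on $\mathcal G,O,D_1,\dots,D_t$ and $X=x$. The next batch has density
$$\frac{\pi'(D\subseteq C_\theta,\ x\in C_\theta)}{q^M\,\pi'(x\in C_\theta)}$$
with respect to $\mu^M$. Integrating (11) against it shows that $o_{t+1}(x)$ has conditional mean at most $o_t(x)$. Hence $(s_t)$ is a supermartingale with values in $[0,\kappa]$.

Let $H(s)=s\log(e\kappa/s)$, with $H(0)=0$. It is increasing and concave on $[0,\kappa]$, and $s\le H(s)\le\kappa$. For $s>0$,
$$H(s)+H'(s)(s'-s)-H(s')=s'\log\frac{s'}s-s'+s\ge\frac s7\,\mathbf 1\{s'\le s/2\}.$$
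If $s_t=0$, then $s_{t+1}=0$ almost surely. The supermartingale property, the definition of $R$ and (13) therefore give
$$\mathbb EH(s_t)-\mathbb EH(s_{t+1})\ge\frac1{14}\mathbb E[s_t\mathbf 1\{X\notin R\}]\ge\frac1{14}\Big(\mathbb Es_t-\frac{175\varepsilon}k\Big).$$

Suppose that $\mathbb Es_t\ge350\varepsilon/k=350\kappa\rho_*$. The decrease is then at least $\mathbb Es_t/28$. Jensen's inequality gives $\mathbb EH(s_t)\le H(\mathbb Es_t)\le L\,\mathbb Es_t$. Consequently,
$$\mathbb EH(s_{t+1})\le\Big(1-\frac1{28L}\Big)\mathbb EH(s_t).$$
After $28L^2$ such steps we would have $\mathbb Es_t\le\kappa e^{-L}<350\kappa\rho_*$. Since $\mathbb Es_t$ is nonincreasing, (12) is at most $350\varepsilon/k$ at $t=28L^2$.

[3] *Conclusion.* This uses $28L^2M\le L^{65}n$ labeled points. By the minimax theorem, one rule satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\mathrm{fp}+\kappa\,\mathrm{miss})\big]\le350\varepsilon/k$$
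for every $\theta$. Both terms are nonnegative, and $350\varepsilon/(k\kappa)=350\rho_*\le700L^2n/k^2$. This proves (2). ∎

### A.6 PROOF OF THEOREM 2

**Proof:** Put $n^+=2L^{65}n$.

[1] *The case $k^2>L^4N$.* Use the selector from Theorem 1. With $n^+$ in place of $n$, the minimum in (1) is at most
$$\mathbf 1_{\mathcal G^c}+\mathbf 1_{\mathcal G}\Big(2\,\mathrm{miss}+2k\,\mathrm{fp}+2k\sqrt{\mathrm{miss}/n^+}\Big).\tag{14}$$
By (2) and Jensen's inequality, its mean is at most $C(\varepsilon+1/L)$.

[2] *The case $k^2\le L^4N$.* Put
$$\gamma=k^2/(L^8N)\le L^{-4},\qquad s=\sqrt\varepsilon/k.$$
Fix a finitely supported prior. Let $\pi'$ be the posterior given $O$, with $\mathcal G$ the sure event. Conditionally on $(\theta,O)$, define
$$\Gamma_D=\{x:o(x\mid D)\le s\},\qquad g(x,D)=\mathbf 1\{x\in\Gamma_D,\ \mu(\Gamma_D)<q\gamma\}.$$
Then $\rho\le\int\bar g\,dG_\theta\le\gamma$, so the set $\{\bar g>1/L\}$ has $G_\theta$-mass at most $L\gamma$.

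Apply Chebyshev's inequality to the counts of $S$ and $Z^*$ in this set. On $\mathcal E$, except with probability at most $2/L^2$, it contains at most
$$kL\gamma+2L\sqrt{NL\gamma}\le k/L$$
inserted points. Except with a further probability $2/L^2$, at most $k/L$ inserted points are exceptional in Proposition 2. All the others have $\tilde g\le2/L$.

For a uniformly chosen $a\in A$, this and Lemma 2 give
$$\mathbb P\big(\mathcal E,\ g(a,D^a)=1\big)\le5/L,\qquad\mathbb P\big(\mathcal E,\ a\notin\Gamma_{D^a}\big)\le\frac\varepsilon{ks}=\sqrt\varepsilon.$$
So with probability at least $1-2\sqrt\varepsilon-5/L$, we have $\mathcal E$, $a\in\Gamma_{D^a}$ and $\mu(\Gamma_{D^a})\ge q\gamma$.

On this event, adding $a$ to $D^a$ multiplies posterior probabilities by at most $1+s\le2$. Moreover $D^a\cup\{a\}=S_0\cup Z^*$, and the latter is a genuine sample of size $M+1$. Thus, given $O$ and a genuine sample of that size, the set
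$$\Gamma=\{x:\text{the posterior probability of }x\notin C_\theta\text{ is at most }2s\}$$
has $\mu(\Gamma)\ge q\gamma$ with probability at least $1-2\sqrt\varepsilon-5/L$.

When it does, output $f=q\gamma\mathbf 1_\Gamma/\mu(\Gamma)$. Otherwise output the constant $q\gamma$. The Bayes risk for the loss $\min\{1,k\,\mathrm{fdr}\}$ is then at most $4\sqrt\varepsilon+5/L$.

On the compact set of selectors with $\int f\,d\mu=q\gamma$, this loss is continuous. The minimax theorem therefore gives one rule with the same bound for every $\theta$. Its recall is $\gamma(1-\mathrm{fdr})$, so the minimum in (1) is at most
$$2\min\{1,k\,\mathrm{fdr}\}+2k/\sqrt{\gamma n^+}.$$
The last term equals $2\sqrt{L^8N/n^+}\le1/L$. Since $M+1\le n^+/2$, Proposition 1 completes the proof. ∎

### A.7 PROOF OF COROLLARY 1

**Proof:** Work on $\mathcal X\times\{1,\dots,K\}$, with base measure $\mu$ times the uniform distribution. Let $C_\theta$ be the graph of the labeling. It has mass $1/K$, and $G_\theta$ is the joint target distribution. The candidates are the $mK$ possible labelings of single unlabeled points.

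Given $n'$ target pairs, mark each pair of label $y$ with probability $w_-p_y/q_y$. Given the marks, the marked pairs are i.i.d. source pairs, independent of the unmarked ones. Each pair is marked with probability $w_-$, so fewer than $n$ are marked with probability at most $e^{-n/4}$.

Run the procedure on the first $n$ marked pairs and retain all $n'$ pairs. If too few are marked, choose arbitrarily. This is an $\varepsilon'$-valid self-trainer for $(n',k)$. Theorem 1 with empty $O$ gives the claim. ∎

### A.8 PROOF OF PROPOSITION 3

**Proof:** In the first two parts we use (14) with $\mathcal G$ the sure event and with $n$ in place of $n^+$.

[1] Select any set in the family that contains the training points. Its expected missed mass is at most $Cd\log n/n$ (Blumer et al., 1989). Since all the sets have equal mass, $\mathrm{fp}=\mathrm{miss}$. Now apply (14).

[2] Select the smallest box containing the training points, so that $\mathrm{fp}=0$. In any sample, at most $2d$ points lie outside the smallest box containing the others. Exchangeability gives $\mathbb E\,\mathrm{miss}\le2d/(\lfloor n/2\rfloor+1)\le4d/n$. Now apply (14).

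[3] Put $n_1=L^{65}n$. Let $\mu$ be uniform on $4n_1$ points of the curve $(t,t^2,\dots,t^{2d})$. The halfspace $\prod_{i=1}^d(t-t_i)^2>0$ excludes exactly $d$ prescribed points. Take all such halfspaces, with the uniform prior.

Given $n_1$ labeled points, each unseen point is excluded with posterior probability at least $d/(4n_1)$. Let $F$ be the sum of the selector's values over the unseen points. If $\mathbb E\,\mathrm{miss}\le1/2$, then
$$\mathbb EF\ge(4n_1-d)/2-n_1\ge n_1/2,$$
and therefore $\mathbb E\,\mathrm{fp}\ge d/(32n_1)$.

By Theorem 1, either $700L^2n/k^2>1/2$ or $d/(32n_1)\le175/k$. Each alternative implies the stated bound. ∎
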